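# Exchange Mobility Is Equivalent to Static Links, up to Universal Constants in Version Age, in Translation-Invariant Gossip Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ nodes that receive updates from a source at equal rates, gossip at total rate $\lambda$ each, and exchange positions at random. Suppose that the source rate per node is at most $\lambda$, and that the gossip and exchange rates are invariant under the translations of a finite abelian group. This includes rings, wrap-around grids, hypercubes and disjoint clusters, with exchanges of any speed and range. We prove that the version age equals, up to a universal constant factor, that of an explicit network without mobility. In that network, each position also gossips at rate $\lambda$ to the random position that its occupant would reach in time $1/\lambda$. Hence, in this class, adding exchanges never raises the age by more than a universal factor. We use the equivalence to find the exact order of the age for rings and grids, with neighbor exchanges and with rare global exchanges. Finally, we show that the symmetry assumption cannot simply be dropped. In a network with reciprocal gossip and uniform source rates, mobility can raise the average age from $O(n^{1/3})$ to $\Omega(n^{1/2})$.

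## I. Introduction

A vehicle or a drone can deliver an update by transmitting it or by carrying it. A designer of a time-critical network needs to know how much communication a given amount of motion can replace, and whether motion can do harm.

Freshness is commonly measured by the age of information [2] or by the version age [3], which counts the versions by which a node trails the source. For static networks, [3] finds logarithmic version age under full connectivity, [4] treats rings, and [5] treats grids, generalized rings and hypercubes. [6] identifies the age in any static network with a first passage percolation time.

Srivastava and Ulukus [1] introduce mobility by letting nodes exchange positions. They derive a linear system with one unknown for each set of positions, and bound its solution for two networks. In their three-node examples, mobility makes one position staler but lowers the average age. [7] studies contact mobility, where nodes meet without changing position, so that a meeting is exactly an extra gossip link. [8] and [9] study switching topologies and a mobile drone, and [10] studies averaging among mobile nodes.

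Exchanges are harder to analyze than links, because an exchange can remove a fresh packet from the place where it is needed. In probability theory, the corresponding growth process is Richardson's model with stirring. [11] finds its one-dimensional speed under fast stirring. For nearest-neighbor rates on $\mathbb Z^d$, [12] proves a volume growth bound, and a shape theorem when stirring is slow relative to infection. These works do not compare mobile and static networks for general rates.

In this work, we give such a comparison for all translation-invariant networks with a uniform source (Theorem 1). Its constant does not depend on the size, dimension, degree, or rates of the network. Gossip may be directed, and the gossip graph may be disconnected. Thus, every age bound for the associated static network becomes an age bound for the mobile one. We then evaluate the age for rings and grids (Theorem 2). Finally, we construct a network without translation invariance in which mobility raises the average age by a power of $n$ (Theorem 3).

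## II. System Model

We use the model of [1]. There are $n\ge2$ nodes, one at each position of a set $\mathcal N$. The source creates new versions at rate $\lambda_e$ and transmits to each position at rate $\sigma$. Position $i$ transmits to position $j$ at rate $\lambda_{ij}$, where $\sum_j\lambda_{ij}=\lambda$, and the receiver keeps the fresher packet. The nodes at $i$ and $j$ exchange positions at rate $\lambda^m_{ij}=\lambda^m_{ji}$ and carry their packets with them. All of these are independent Poisson processes.

Let $v_i$ be the limiting expected version age at position $i$. We set $\lambda=\lambda_e=1$. To restore units, divide the transmission and exchange rates by $\lambda$ and multiply ages by $\lambda_e/\lambda$. We assume $0<\sigma\le1$. The usual choice is $\sigma=1/n$.

We call the network *translation-invariant* if $\mathcal N$ is a finite abelian group, with identity $o$, and
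$$\lambda_{ij}=a(j-i),\qquad \lambda^m_{ij}=m(j-i).$$
Here $a$ is any probability distribution with $a(o)=0$, and $m\ge0$ is any function with $m(z)=m(-z)$ and $m(o)=0$. All positions then have the same age $v(a,m)$. We write $w(q)$ for the age of the static network with gossip rates $q(j-i)$ and the same $\sigma$. The function $q\ge0$ need not sum to one, and $q(o)$ does not affect $w(q)$.

A single node performs a random walk with jump rates $m$. Let $p_t$ be the law of its displacement in time $t$. This law is symmetric, and $p_s*p_t=p_{s+t}$. For sets of positions $A$ and $S$, define
$$q(A,S)=\sum_{i\in A,\,j\in S}q(j-i)=\sum_z q(z)\,|(A+z)\cap S|.$$

Next, we define the *informed set* $B^A_t$, which starts from $A$. A source transmission to $j$ adds $j$. A transmission from an informed position to $j$ also adds $j$. An exchange swaps the statuses of two positions. Write $B_t=B_t^\emptyset$. In any network,
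$$v_i=\int_0^\infty \mathbb P(i\notin B_t)\,dt, \tag{1}$$
and the integrand is nonincreasing. To see this, let $\Delta$ be the time, in steady state, since the last source transmission that is joined to position $i$ by a chain of transmissions and moves. The version age counts the versions created during $\Delta$, so its mean is $\mathbb E\Delta$. Also, $\mathbb P(\Delta>t)=\mathbb P(i\notin B_t)$.

For a static network, (1) is the first passage formula of [6]. Give each directed link, including the source links, an independent exponential weight with the rate of that link. Then $v_i$ is the expected weight of the lightest path from the source to $i$.

We record two elementary bounds for translation-invariant networks. First, a node receives packets at total rate $1+\sigma$, so $v(a,m)\ge1/2$. Likewise, $w(q)\ge1/3$ if $\sum_zq(z)\le2$. Second, $u_t(j)=\mathbb P(j\in B_t^A)$ satisfies
$$\dot u_t(j)\le\sum_zm(z)\big(u_t(j+z)-u_t(j)\big)+(a*u_t)(j)+\sigma .$$
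Integrating this inequality gives
$$u_t\le\sum_{k\ge0}\frac{t^k}{k!}\,a^{*k}*p_t*1_A+\sigma(e^t-1). \tag{2}$$

## III. Static Characterization of the Network

In this section, $C$ denotes a universal constant whose value may change from line to line.

**Theorem 1.** *Every translation-invariant network with $0<\sigma\le1$ satisfies*
$$C^{-1}\,w(a+p_1)\le v(a,m)\le C\,w(a+p_1).$$
*The upper bound also holds with $p_1$ replaced by the displacement law $p_1'$ of any symmetric exchange rates $m'\le m$.*

**Corollary 1.** *Under the same assumptions:*

1. *If $m'\le m$, then $v(a,m)\le C\,v(a,m')$. In particular, $v(a,m)\le C\,w(a)$.*
2. *If $\sum_zm(z)\le1$, then $w(a+m)\le v(a,m)\le C\,w(a+m)$.*

*Proof.* For the first part, combine the upper bound with $p_1'$ and the lower bound for $v(a,m')$.

For the second part, $p_1\ge m/e$. Slowing all links by a factor $e$ multiplies the age by $e$, so $w(a+p_1)\le e\,w(a+m)$. Conversely, replace each exchange by a meeting at which both positions keep the fresher packet. This only enlarges $B_t$, and the resulting informed set has the transition rates of the static network $a+m$. ∎

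The proof of Theorem 1 bounds the total time during which a set $S$ is uninformed although static links could reach it. Under mobility, $S$ can gain and lose the packet repeatedly. We control these repetitions with the bounded potential $\mathbb E e^{-\theta|B_t\cap S|}$.

### A. Comparing Two Dynamics

A *round* is a random map $\Phi(A)=\Phi_*\cup\bigcup_{i\in A}\Phi_i$ on subsets of $\mathcal N$. We require $\bigcup_{i\in\mathcal N}\Phi_i=\mathcal N$ and $\mathbb P(j\in\Phi_*)>0$ for all $j$. Let $B_k^\Phi$ be the result of applying $k$ independent copies of $\Phi$ to the empty set. For nonempty $S$, define
$$h_\Phi(A,S)=\mathbb P(\Phi(A)\cap S\ne\emptyset),\qquad W_\Phi(S)=\sum_{k\ge0}\mathbb P(B^\Phi_k\cap S=\emptyset).$$
Running a network for time $t$ gives the round $\Phi(A)=B^A_t$. For this round, (1) gives
$$t\,\big(W_\Phi(\{i\})-1\big)\le v_i\le t\,W_\Phi(\{i\}). \tag{3}$$

The next lemma uses the duality of additive processes [13]. The idea of comparing epidemics through their hitting probabilities appears in [14].

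**Lemma 1.** *Let $\Phi$ and $\Psi$ be rounds. Suppose that, for every nonempty $S$,*
$$\sum_{k\ge0}\mathbb E\big[1\{B_k^\Phi\cap S=\emptyset\}\,h_\Psi(B_k^\Phi,S)\big]\le\kappa . \tag{4}$$
*Then $W_\Phi(S)\le\kappa\,W_\Psi(S)$ for every nonempty $S$.*

*Proof.* Define a chain on nonempty sets as follows. From $S$, sample $\Psi$. Stop if $\Psi_*$ meets $S$, and otherwise move to $S'=\{i:\Psi_i\cap S\ne\emptyset\}$. Then $\Psi(A)$ misses $S$ exactly when the chain does not stop and $A$ misses $S'$.

By induction, the chain survives $k$ steps with probability $\mathbb P(B_k^\Psi\cap S=\emptyset)$. Its expected number of steps is therefore $W_\Psi(S)$. This is finite, because the stopping probability is bounded below. The same argument shows that $W_\Phi$ is finite.

Set $W_\Phi(S')=0$ if the chain stops. With $\Psi$ independent of $B_k^\Phi$,
$$W_\Phi(S)-\mathbb EW_\Phi(S')=\sum_{k\ge0}\Big[\mathbb P(B_k^\Phi\cap S=\emptyset)-\mathbb P\big(\Psi(B_k^\Phi)\cap S=\emptyset\big)\Big]\le\kappa .$$
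Summing over the steps of the chain proves the lemma. ∎

**Lemma 2.** *Consider a static network in which every position receives gossip at total rate at most $\rho>0$. The number $H$ of gossip links on the lightest path from the source to $i$ satisfies $\mathbb EH\le5\rho v_i+2$.*

*Proof.* Let $Z=\sum_\gamma2^{|\gamma|}e^{-3\rho\,\tau(\gamma)}$. The sum is over self-avoiding gossip paths $\gamma$ that end at $i$, with $|\gamma|\ge0$ links and total weight $\tau(\gamma)$. An exponential weight $\tau$ of rate $x$ has $\mathbb Ee^{-3\rho\tau}\le x/(3\rho)$. Hence $\mathbb EZ\le\sum_k(2/3)^k=3$.

If the lightest path has weight $T$, then $Z\ge2^He^{-3\rho T}$. Jensen's inequality gives $\mathbb EH\log2-3\rho v_i\le\log3$, which implies the claim. ∎

### B. Gossip Compensates for the Randomness of Exchanges

Let $\delta_o$ be the point mass at $o$, and fix
$$\theta=\tfrac1{26},\qquad\bar a=\tfrac34\delta_o+\tfrac14a,\qquad Q=p_2*\bar a .$$
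The following lemma is the main estimate. It compares the random informed set with a deterministic smoothing of the initial set, with no loss in the exponent.

**Lemma 3.** *In every translation-invariant network, for all $A$ and $S$,*
$$\mathbb E\,e^{-\theta|B_2^A\cap S|}\le e^{-\theta\,Q(A,S)} .$$

We use two published inequalities. The first is Liggett's inequality [15, Proposition VIII.1.7]. If $Y_t$ is the set of positions at time $t$ of the nodes that start in $Y$, then for every $f\ge0$,
$$\mathbb E\prod_{y\in Y_t}f(y)\le\prod_{y\in Y}(p_t*f)(y). \tag{5}$$
By reversibility, (5) also holds when nodes are traced backward in time.

The second is Finner's inequality [16]. Let each $f_e\ge0$ be a function of some subset of a family of independent variables. Let $\omega_e\ge0$ be weights such that the functions involving any one variable have total weight at most one. Then
$$\mathbb E\prod_ef_e^{\omega_e}\le\prod_e(\mathbb Ef_e)^{\omega_e}. \tag{6}$$

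*Proof of Lemma 3.*

*Step 1: Reduction to a single gossip time.* Let $A_s$ be the positions at time $s$ of the nodes that start in $A$. Let $S_s$ be the positions at time $s$ of the nodes that are in $S$ at time $2$. The number $|A_s\cap S_s|$ does not depend on $s$.

Condition on the exchanges. Count only the transmissions sent during $[1,2]$ by nodes that start in $A$. Any other node, with trajectory $y_s$, receives one of them with probability $1-e^{-I}$, where
$$I=\int_1^2a(A_s,\{y_s\})\,ds\le1 .$$
These events are conditionally independent across nodes. For $I\in[0,1]$, we have $(1-e^{-\theta})(1-e^{-I})\ge\theta I/2$. Hence the conditional mean of $e^{-\theta|B_2^A\cap S|}$ is at most $\exp(-\theta\int_1^2G(A_s,S_s)\,ds)$, where
$$G(X,Y)=|X\cap Y|+\tfrac12a(X,Y\setminus X).$$
By Jensen's inequality in $s$, it suffices to prove, for each $s\in[1,2]$, that
$$\mathbb Ee^{-\theta G(A_s,S_s)}\le e^{-\theta Q(A,S)}. \tag{7}$$
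The sets $A_s$ and $S_s$ are independent, since they depend on exchanges in disjoint time intervals.

*Step 2: Reduction to a product.* Let $\hat a=(\delta_o+a)/2$ and $\chi_{xy}(X)=1\{x\in X\text{ or }y\in X\}$. Then
$$G(X,Y)=\sum_{y\in Y}\sum_x\hat a(y-x)\,\chi_{xy}(X).$$
For $c\ge0$, we have $e^{-c\chi_{xy}(X)}=e^{-c}+(1-e^{-c})1\{X\cap\{x,y\}=\emptyset\}$. Thus, for fixed $Y$, the function $e^{-\theta G(X,Y)}$ is a nonnegative combination of indicators $1\{X\cap D=\emptyset\}$.

Put $u=p_s*1_A$ and $u'=a*u$. The backward form of (5), with $f=1_{A^c}$, gives
$$\mathbb P(A_s\cap D=\emptyset)\le\prod_{x\in D}(1-u(x)).$$
For an upper bound, we may therefore replace $A_s$ by a set $X$ that contains each $x$ independently with probability $u(x)$. For this set, define
$$g(y)=\sum_x\hat a(y-x)\,\mathbb E\chi_{xy}(X)=u(y)+\tfrac12\big(1-u(y)\big)u'(y).$$

Apply (6) to the functions $e^{-2\theta\chi_{xy}}$ with weights $\hat a(y-x)/2$. Each position has total weight at most $1/2$ in the role of $x$, and at most $1/2$ in the role of $y$. With $\beta=1-e^{-2\theta}$, we obtain
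$$\mathbb Ee^{-\theta G(A_s,Y)}\le\prod_{y\in Y}\prod_x\big(1-\beta\,\mathbb E\chi_{xy}(X)\big)^{\hat a(y-x)/2}\le\prod_{y\in Y}\big(1-\beta g(y)\big)^{1/2}.$$
The last step is the weighted arithmetic-geometric mean inequality. Now take $Y=S_s$. By (5) and the concavity of the square root,
$$\mathbb Ee^{-\theta G(A_s,S_s)}\le\prod_{z\in S}\big(1-\beta\bar g(z)\big)^{1/2},\qquad\bar g=p_{2-s}*g. \tag{8}$$

*Step 3: The gain controls the variance.* Let $\eta=u(1-u')+u'(1-u)$. Then $g=\frac34u+\frac14u'+\frac14\eta$, and so
$$\bar g=b+\tfrac14\bar\eta,\qquad b=Q*1_A,\qquad\bar\eta=p_{2-s}*\eta .$$
We claim that
$$b(1-b)\le3\bar\eta. \tag{9}$$

The proof is a resampling argument in the style of [17]. Fix $z$. Take independent displacements $U,U'\sim p_{2-s}$, $V,V'\sim p_s$, $V''\sim p_{2s-2}$ and $Z\sim a$. Define
$$\xi_1=1_A(z-U-V),\quad\xi_2=1_A(z-U-U'-V''),\quad\xi_3=1_A(z-U'-V'-Z).$$

Given $U$, the bits $\xi_1$ and $\xi_2$ are independent, each with mean $u(z-U)$. Since $\eta\ge\min(u,1-u)\ge u(1-u)$, we get $\mathbb P(\xi_1\ne\xi_2)\le2\bar\eta(z)$.

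Given $U'$, the bits $\xi_2$ and $\xi_3$ are independent, with means $u(z-U')$ and $u'(z-U')$. Hence $\mathbb P(\xi_2\ne\xi_3)=\bar\eta(z)$.

Finally, $\xi_1$ and $\xi_3$ are independent. Their means $\alpha$ and $\alpha'$ satisfy $b(z)=\frac34\alpha+\frac14\alpha'$. Therefore
$$b(z)\big(1-b(z)\big)\le\max(\alpha,\alpha')\big(1-\min(\alpha,\alpha')\big)\le\mathbb P(\xi_1\ne\xi_3)\le3\bar\eta(z),$$
which is (9).

*Step 4: Conclusion.* The function $x(1-x)$ is 1-Lipschitz on $[0,1]$, so (9) gives $\bar g(1-\bar g)\le\frac{13}4\bar\eta$. Applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to a centered Bernoulli variable gives
$$1-\beta x\le\exp\big(-2\theta x+4\theta^2x(1-x)\big),\qquad0\le x\le1 .$$
Since $2\theta=1/13$,
$$(1-\beta\bar g)^{1/2}\le\exp\Big(-\theta\big[\bar g-\tfrac1{13}\bar g(1-\bar g)\big]\Big)\le e^{-\theta b}.$$
We substitute this in (8) and use $\sum_{z\in S}b(z)=Q(A,S)$ to obtain (7). ∎

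### C. Averaging over Translations

Let $\phi(x)=e^{-\theta x}$, and fix a function $N:\mathcal N\to\{0,1,2,\dots\}$. For a probability distribution $q$, define
$$qN(z)=\sum_yq(y)N(z+y),\qquad J(q)=\sum_z\big[\phi(N(z))-\phi(qN(z))\big].$$
Jensen's inequality gives $0\le J(q)\le J(q*q')$ for all distributions $q$ and $q'$.

**Lemma 4.** *Let $c_0=\theta^2e^{-\theta}/8$, and let $p'_t$ be the displacement law of symmetric rates $m'\le m$. Then*
$$\sum_{z:N(z)=0}\big[\min(1,aN(z))+\min(1,p_1'N(z))\big]\le\frac8{c_0}J(Q).$$

*Proof.* Let $M$ be a nonnegative integer random variable with mean $x$. We first show that
$$\mathbb E\phi(M)-\phi(x)\ge c_0\,\mathbb P(M=0)\min(1,x). \tag{10}$$
The left side equals $\mathbb ED(M,x)$, where $D(y,x)=\phi(y)-\phi(x)-\phi'(x)(y-x)\ge0$. On $[0,1]$, we have $\phi''\ge8c_0$.

If $x\le1/2$, then $D(1,x)\ge c_0$. For $y\ge1$, convexity gives $D(y,x)\ge\frac{y-x}{1-x}D(1,x)\ge c_0y$. Hence $\mathbb ED(M,x)\ge c_0x$. If $x\ge1/2$, then $D(0,x)\ge D(0,1/2)\ge c_0$. Both cases give (10).

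Let $\pi_q(z)=\sum_yq(y)1\{N(z+y)=0\}$. Apply (10) to $M=N(z+Y)$ with $Y\sim q$, and sum over $z$. This gives
$$J(q)\ge c_0\sum_z\pi_q(z)\min(1,qN(z)). \tag{11}$$

If $N(z)=0$, then $\pi_{\bar a}(z)\ge3/4$ and $\bar aN(z)=aN(z)/4$. By (11), the terms involving $a$ sum to at most $16J(\bar a)/(3c_0)$.

For the other terms, write $p=p_1'$ and $r=p'_{1/2}$. We have $\min(1,pN)\le\pi_p\min(1,pN)+(1-\pi_p)$. Since $p=r*r$ and $r$ is symmetric,
$$\sum_{z:N(z)=0}\big(1-\pi_p(z)\big)=\sum_z\pi_r(z)\big(1-\pi_r(z)\big)\le\sum_z\pi_r(z)\min(1,rN(z)).$$
By (11), the terms involving $p$ sum to at most $(J(p)+J(r))/c_0$.

Each of $\bar a$, $p$ and $r$ is a convolution factor of $Q$, because $m'\le m$. Hence $J(\bar a)$, $J(p)$ and $J(r)$ are all at most $J(Q)$. Since $16/3+2\le8$, the lemma follows. ∎

### D. Proof of the Upper Bound in Theorem 1

Let $\Phi$ run the mobile network for time $2$, and put $q=a+p_1'$. Let $\Psi$ be the following slotted round. Informed positions stay informed. Each position informed at the start of the slot, say $i$, informs $j$ with probability $1-e^{-q(j-i)}$. The source informs $j$ with probability $1-e^{-\sigma}$. All these events are independent. For disjoint $A$ and $S$,
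$$h_\Psi(A,S)\le\min\big(1,a(A,S)\big)+\min\big(1,p_1'(A,S)\big)+\big(1-e^{-\sigma|S|}\big). \tag{12}$$

Fix a nonempty $S$, and let $F_k=\mathbb E\phi(|B_{2k}\cap S|)$. We apply Lemma 4 to the random function
$$N(z)=|(B_{2k}+z)\cap S|,$$
for which $q'N(z)=q'(B_{2k}+z,S)$ for every distribution $q'$. Every translate of $B_{2k}$ has the same law as $B_{2k}$. By this fact, Lemma 3 and the Markov property,
$$\tfrac1n\mathbb EJ(Q)=F_k-\mathbb E\phi\big(Q(B_{2k},S)\big)\le F_k-F_{k+1}.$$
Taking expectations in Lemma 4 and dividing by $n$, we get
$$\mathbb E\Big[1\{B_{2k}\cap S=\emptyset\}\Big(\min\big(1,a(B_{2k},S)\big)+\min\big(1,p_1'(B_{2k},S)\big)\Big)\Big]\le\frac8{c_0}(F_k-F_{k+1}).$$
The right side sums over $k$ to at most $8/c_0$.

The nodes that occupy $S$ at time $2k$ have been served by the source at total rate $\sigma|S|$. Hence $\mathbb P(B_{2k}\cap S=\emptyset)\le e^{-2k\sigma|S|}$, and the last term of (12) contributes at most $1$ to (4). Thus (4) holds with $\kappa=1+8/c_0$. Lemma 1 and (3) give
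$$v(a,m)\le2\kappa\,W_\Psi(\{o\}).$$

The iterates of $\Psi$ form the first passage model for $q$ with every exponential weight rounded up to an integer. Rounding adds at most $H+1$ to the weight of the lightest path. By Lemma 2 with $\rho=2$, and since $w(q)\ge1/3$,
$$W_\Psi(\{o\})\le11\,w(q)+3\le20\,w(q).$$
This proves the upper bound. ∎

### E. Proof of the Lower Bound in Theorem 1

Now let $\Psi$ run the mobile network for time $1$, and let $\Phi$ run the static network $a+p_1$ for time $6$. Fix $A$ and $S$, and put $x_k=(a^{*k}*p_1)(A,S)$. By (2),
$$h_\Psi(A,S)\le\sum_{k\ge0}\frac{x_k}{k!}+2\sigma|S|. \tag{13}$$

Run the static network from $A$ for a time $\delta$, and call the resulting set $A'$. Let $q$ be either $a$ or $p_1$. Consider the event that $j$ lies in $A$ or receives a transmission from $A$. These events are independent over $j$. Since $q(A,\{j\})\le1$, each has probability at least $(1-e^{-\delta})\,q(A,\{j\})$. For $f:\mathcal N\to[0,1]$, the bound $1-e^{-f}\ge f/2$ then gives
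$$\mathbb E\exp\Big(-\sum_{j\in A'}f(j)\Big)\le\exp\Big(-\sum_{i\in A}f'(i)\Big),\qquad f'(i)=\frac{1-e^{-\delta}}2\sum_jq(j-i)f(j).$$

The function $f'$ again takes values in $[0,1]$. Starting from $f=1_S$, we iterate this bound $k+1$ times with $\delta=6/(k+1)$. We use $q=a$ in $k$ of the steps and $q=p_1$ in the other. The result is
$$1-h_\Phi(A,S)\le e^{-\gamma_kx_k},\qquad\gamma_k=\Big(\frac{1-e^{-6/(k+1)}}2\Big)^{k+1}\ge\frac{e^{-6}(3/e)^{k+1}}{(k+1)!}.$$
Here we used $1-e^{-\delta}\ge\delta e^{-\delta}$ and $j^j\le e^jj!$. In particular, $\sum_k1/(k!\,\gamma_k)$ is a finite universal constant.

Let $y=\max(\sigma|S|,\sup_k\gamma_kx_k)$. The source alone gives $1-h_\Phi(A,S)\le e^{-\sigma|S|}$, so $h_\Phi(A,S)\ge1-e^{-y}$. By (13), $h_\Psi(A,S)\le\min(1,Cy)$. Hence $h_\Psi\le Ch_\Phi$.

In a static network the informed set only grows, so
$$\sum_k\mathbb E\big[1\{B_k^\Phi\cap S=\emptyset\}\,h_\Phi(B_k^\Phi,S)\big]=\sum_k\mathbb P\big(B_k^\Phi\cap S=\emptyset,\ B_{k+1}^\Phi\cap S\ne\emptyset\big)\le1.$$
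Thus (4) holds with a universal $\kappa$. By Lemma 1, (3) and $v(a,m)\ge1/2$,
$$w(a+p_1)\le6\kappa\,\big(v(a,m)+1\big)\le18\kappa\,v(a,m).$$
This completes the proof of Theorem 1. ∎

## IV. Rings and Grids with Mobility

In this section, $\mathcal N=\mathbb Z_L^d$ with $L\ge3$, $n=L^d$ and $\sigma=1/n$. The distribution $a$ is uniform on the $2d$ neighbors $\pm e_i$. The case $d=1$ is the ring. All constants depend only on $d$.

**Theorem 2.** *The age of this network satisfies the following.*

1. *If neighboring positions exchange nodes at rate $\mu\ge0$, then*
$$v=\Theta\bigg(\log n+\Big(\frac n{(1+\mu)^{d/2}}\Big)^{\frac1{d+1}}\bigg).$$
2. *If instead every pair of positions exchanges nodes at rate $\nu/n$, with $1/n\le\nu\le1$, then*
$$v=\Theta\big(\nu^{-\frac1{d+1}}\log(2n\nu)\big).$$

The first part agrees with the square-root speed found in [11]. In the second part, the static counterpart is Aldous's torus with short and long links, whose planar continuum version is analyzed in [19].

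We use the following consequence of the recursion in [3]. Suppose that, in a static network, every set of $k$ positions receives outside gossip at rate at least $I_k$. If the source rate per position is $\sigma$, then for every positive integer $K$ up to the network size,
$$v_i\le\sum_{k=1}^{K-1}\frac1{I_k}+\frac1{K\sigma}. \tag{14}$$

*Proof of part 1.* Let $r=\sqrt{1+\mu}$, $\ell=\lfloor r\rfloor$ and $q=a+p_1$. We bound $I_k$ by the translation method of [18]. For a set $S$ of size $k$, let $\partial(z)=|(S+z)\setminus S|$. This function is subadditive, and $q(S^c,S)=\sum_zq(z)\partial(z)$.

Let $U_R$ be uniform on $\{0,\dots,R-1\}^d$, reduced modulo $L$. For $\ell\ge2$, the local central limit theorem shows that $p_1$ dominates a constant times the law of $U_\ell$. Hence $\mathbb E\partial(U_\ell)\le Cq(S^c,S)$, and this is trivial for $\ell=1$. Also, $\partial(e_i)\le2d\,q(S^c,S)$. The variable $U_{j\ell}$ has the law of $jU_\ell+U_j$ with independent summands, so subadditivity gives
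$$\mathbb E\partial(U_{j\ell})\le Cj\,q(S^c,S).$$

No value of $U_R$ has probability above $(2/\min(R,L))^d$. Hence $\mathbb E\partial(U_R)\ge k/2$ whenever $\min(R,L)\ge2(2k)^{1/d}$. Taking $j=\lceil2(2k)^{1/d}/\ell\rceil$, we may use
$$I_k=c\min(k,\,rk^{1-1/d})\qquad\text{for }k\le n/2^{d+1}.$$
Now (14) gives $w(q)\le C(\log n+K^{1/d}/r)+n/K$, where we choose $K=\lceil\min((nr)^{d/(d+1)},\,n/2^{d+1})\rceil$. Theorem 1 then gives the upper bound.

For the lower bound, follow a single source transmission to $o$ for time $s$. By (2) without the source term, its expected spread is dominated by the measure $\sum_k\frac{s^k}{k!}a^{*k}*p_s$. Lift this measure to $\mathbb Z^d$. The integral of $e^{\pm x_i/r}$ against it is
$$\exp\big(s\cosh(1/r)+2\mu s(\cosh(1/r)-1)\big)\le e^{3s}.$$
Its mass outside $[-3rs,3rs]^d$ is therefore at most $2d$. So the expected number of positions informed by this transmission is at most
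$$V_r(s)=(6rs+1)^d+2d. \tag{15}$$

The source has total rate one, so $\mathbb P(o\in B_t)\le tV_r(t)/n$. By (1) and $v\ge1/2$, we get $v\ge c(n/r^d)^{1/(d+1)}$. Also, (2) gives $\mathbb P(o\in B_t)\le(e^t-1)/n$. Hence every translation-invariant network with $\sigma=1/n$ satisfies
$$v\ge\tfrac12\log(1+n/2). \tag{16}$$
These two bounds complete the proof. ∎

*Proof of part 2.* By Corollary 1, it suffices to study the static grid with an additional independent *long link* of rate $\nu/n$ for each ordered pair. Let $\ell=\nu^{-1/(d+1)}$, so that $1\le\ell\le L$.

Partition the grid into $n'=\Theta(n/\ell^d)$ boxes with sides between $\lfloor\ell\rfloor$ and $2\ell$. Mark $b=\lfloor\ell\rfloor^d$ positions in each box. From one box to another, keep the lightest long link between their marked positions. For each box, keep the lightest source link to its marked positions.

The boxes now form a fully connected network with link rate $b^2\nu/n$ and source rate $b/n$. Let $\rho=n'b^2\nu/n=\Theta(1/\ell)$. We may take $I_k=k\rho/2$ for $k\le n'/2$. By (14) with $K=\lceil n'/(2\ell)\rceil=\Theta(n\nu)$, the lightest path to a given box has mean weight $O(\ell\log(2n\nu))$. By Lemma 2, it visits $O(\log(2n\nu))$ boxes on average.

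We complete this path with grid links inside each visited box. Their weights are independent of the chosen path, and they cost $O(\ell)$ per box on average. This proves the upper bound.

For the lower bound, let $M(t)=\mathbb E|B_t|$. Every informed position is reached, through grid links only, from a source transmission or from a long transmission sent by an informed position. Such transmissions occur at mean rate at most $1+\nu M(s)$ at time $s$. By the Markov property and (15) with $\mu=0$,
$$M(t)\le\int_0^t\big(1+\nu M(s)\big)V_1(t-s)\,ds .$$
Choose $\gamma=C/\ell$ with $C$ large enough that $\nu\int_0^\infty e^{-\gamma s}V_1(s)\,ds\le1/5$. The finite number $Y=\sup_te^{-\gamma t}\nu M(t)$ then satisfies $Y\le(1+Y)/5$, so $Y\le1/4$. Hence $\mathbb P(o\in B_t)\le1/2$ at $t=\gamma^{-1}\log(2n\nu)$, and (1) gives the lower bound. ∎

## V. Ring of Hubs with Paired Leaves

In this section, we show that the upper bound of Theorem 1 can fail by a power of $n$ without translation invariance.

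**Theorem 3.** *For infinitely many $n$, there is a connected network with $\sigma=1/n$, $\lambda_{ij}=\lambda_{ji}$ and $\sum_j\lambda_{ij}=1$ that has the following properties. Without mobility, every position has age $O(n^{1/3})$. With suitable exchanges along gossip links, at total rate at most $2$ per position, the average age is $\Omega(n^{1/2})$.*

*Proof.* Let $k\ge2$ be even. Place $k^2$ hubs on a ring, and give each hub $k$ leaves arranged in pairs, so that $n=k^2(k+1)$. In each direction, the gossip rate is $1/4$ between adjacent hubs, $1/(2k)$ between a hub and each of its leaves, and $1-1/(2k)$ within a pair. In the mobile network, a hub exchanges with each of its leaves at rate $2/k$.

First consider the static network, and fix a target position. Take $k$ consecutive hubs, starting at the target's hub. The lightest source link to one of their $k^2$ leaves has mean weight $k+1$. We continue to that leaf's hub, then along the ring, and then to the target. These steps add at most $2k+4k+2k$ on average. Thus every age is at most $9k+1$.

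In the mobile network, follow a single source transmission. We enlarge its informed set by declaring both positions of a pair permanently informed as soon as either one is informed. Let $x_i$ be the probability that hub $i$ is informed, and let $y_i$ be the expected number of informed pairs at that hub. Exchanges replace the status of a hub at total rate $2$, so
$$\dot x_i\le\tfrac14(x_{i-1}+x_{i+1})-2x_i+\tfrac5ky_i,\qquad\dot y_i\le\tfrac52x_i .$$

Let $|i|$ be the ring distance from the hub at which, or at whose leaf, the transmission entered. Put $X=\sum_i2^{|i|}x_i$ and $Y=\sum_i2^{|i|}y_i$. Then $\dot X\le-X+5Y/k$ and $\dot Y\le5X/2$. Hence $Z=\frac52X+Y$ satisfies $\dot Z\le13Z/k$ and $Z(0)\le5/2$.

At time $s$, the expected number of informed positions beyond ring distance $R=19s/k$ is at most $2\cdot2^{-R}Z(s)\le5$. The number of positions within that distance is at most $(2R+1)(k+1)\le57s+k+1$. Summing over source transmissions gives
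$$\mathbb E|B_t|\le t\,(57t+k+6).$$
This is at most $n/2$ for $t\le c\sqrt n$, where $c>0$ is an absolute constant. By (1), the average age is at least $c\sqrt n/2$. ∎

## VI. Discussion

**Remark 1.** In a translation-invariant network, mobility can replace all but one gossip link per node. Let $b$ be any symmetric gossip distribution. Corollary 1 gives $v(a,b)\le Cw(a+b)\le Cw(b)$ for every $a$, even if $a$ is a point mass. The second part of the corollary also shows that slow exchanges are, within a constant factor, as useful as the node-to-node meetings of [7] at the same rates.

**Remark 2.** The disconnected network of [1] has $\mathcal N=\mathbb Z_n$, $a=\delta_{n/2}$, $\sigma=1/n$ and $m(z)=1/f(n)$ for $z\ne o$. Here $p_1(z)=(1-e^{-n/f(n)})/n$ for $z\ne o$. If $f(n)=O(n)$, the static counterpart contains a fully connected network of total rate $\Theta(1)$ per node. By Theorem 1, (14) and (16), the age is $\Theta(\log n)$. This agrees with the simulations in [1]. It also shows that the constant upper bound stated there for constant $f(n)$ cannot hold.

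**Remark 3.** Theorem 2 quantifies the cost of restricting motion to neighbors. In a grid of fixed dimension $d$, neighbor exchanges give logarithmic age exactly when $\mu=\Omega\big(n^{2/d}/(\log n)^{2+2/d}\big)$. Global exchanges achieve this at a constant total rate per node.

**Remark 4.** The constant in Theorem 1 is large, and we have not optimized it. We do not know whether the first part of Corollary 1 holds with $C=1$. We also do not know whether Theorem 1 extends to all vertex-transitive networks, since the proof uses the fact that every displacement is a symmetry of the network.

## References

[1] A. Srivastava and S. Ulukus. Mobility in age-based gossip networks. In *Allerton Conference*, 2024. arXiv:2409.18094.

[2] S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

[3] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021.

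[4] B. Buyukates, M. Bastopcu, and S. Ulukus. Version age of information in clustered gossip networks. *IEEE J. Sel. Areas Inf. Theory*, 3(1):85–97, 2022.

[5] A. Srivastava and S. Ulukus. Network connectivity–information freshness tradeoff in information dissemination over networks. arXiv:2405.19310.

[6] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710.

[7] I. Hasan and A. Arafa. Version age of information with contact mobility in gossip networks. arXiv:2509.15184.

[8] A. Srivastava, T. J. Maranzatto, and S. Ulukus. Age of gossip with time-varying topologies. arXiv:2411.04114.

[9] A. Srivastava and S. Ulukus. Age of gossip with cellular drone mobility. arXiv:2601.05983.

[10] A. D. Sarwate and A. G. Dimakis. The impact of mobility on gossip algorithms. arXiv:0810.2513.

[11] M. Bramson, P. Calderoni, A. De Masi, P. Ferrari, J. Lebowitz, and R. H. Schonmann. Microscopic selection principle for a diffusion-reaction equation. *J. Stat. Phys.*, 45:905–920, 1986.

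[12] R. Marchand, I. Marcovici, and P. Siest. Richardson's model and the contact process with stirring: long time behavior. arXiv:2504.03627.

[13] T. E. Harris. Additive set-valued Markov processes and graphical methods. *Ann. Probab.*, 6:355–378, 1978.

[14] K. Kuulasmaa. The spatial general epidemic and locally dependent random graphs. *J. Appl. Probab.*, 19:745–758, 1982.

[15] T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.

[16] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20:1893–1901, 1992.

[17] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9:586–596, 1981.

[18] T. Coulhon and L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Rev. Mat. Iberoamericana*, 9:293–314, 1993.

[19] S. Chatterjee and R. Durrett. Asymptotic behavior of Aldous' gossip process. *Ann. Appl. Probab.*, 21:2447–2482, 2011.
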